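# Conservative Weakenings of Faithfulness for Causal Models with Feedback and Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A weakening of the Faithfulness assumption is *conservative* if it excludes the same graphs as Faithfulness whenever the distribution is faithful to some graph. Zhalama et al. (2019) proved that V-adjacency-faithfulness and V-adjacency-minimality are conservative for acyclic models with latent confounders. They observed that the former ceases to be conservative when feedback is allowed, and asked whether it can be repaired. We repair both assumptions, for arbitrary mixed graphs under m-separation. The added requirement concerns only conditioning sets that differ from a separating set by what we call a *virtual loop*. We also show that (1) for certain graphs no added dependence can be omitted, (2) no count of polynomially many graphical features gives a conservative minimality assumption, and (3) in the acyclic case a strictly weaker assumption than V-adjacency-faithfulness is already conservative.

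## 1 Introduction

Constraint-based causal discovery rests on two assumptions. The Markov assumption turns separations in the causal graph into conditional independencies, and Faithfulness says that there are no other independencies. Faithfulness is the more fragile of the two, because causal pathways can cancel and tests can miss weak dependencies.

Much of Faithfulness can be given up at no inferential cost. For directed acyclic graphs (DAGs), it suffices to assume that adjacent variables are always dependent (Ramsey et al., 2006; Zhalama et al., 2017). Zhalama, Zhang, Eberhardt, Mayer and Li (2019) extended this result to acyclic models with latent confounding, using virtual adjacency in place of adjacency. They left open how to strengthen their assumption so that it remains conservative in the presence of feedback.

Related work treats the two complications largely separately. For cyclic graphs without confounding, Richardson (1997) and Claassen and Mooij (2023) characterized Markov equivalence. In that setting Park and Raskutti (2016) showed that graphs with the same virtual adjacencies can have strictly nested independence models, and proposed maximizing the total number of separations. The weaker assumptions of Bernstein et al. (2020) and Sadeghi and Soo (2022) allow confounding, but are formulated for ancestral graphs. The separable graphs of Meek and Sadeghi (2026) may contain cycles, but each is equivalent to an acyclic graph.

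This paper allows arbitrary feedback together with arbitrary confounding. Our main result says that the usual four-variable counterexample displays the only kind of obstruction. If two graphs have the same virtual adjacencies and strictly nested independence models, then some additional separating set is obtained from a shared one by adding or deleting one virtual loop. The proof uses no characterization of Markov equivalence.

Section 2 fixes terminology and Section 3 reviews the acyclic results. Section 4 presents the new assumptions, and Section 5 gives limits on simplifying them. Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

A *mixed graph* $G$ on a finite set $V$ has directed edges ($\to$) and bi-directed edges ($\leftrightarrow$), each joining two distinct vertices. Two vertices may be joined by several edges, and directed cycles are allowed. A mixed graph with no directed cycle is a *semi-Markovian causal model* (SMCM).

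We write $\mathrm{An}_G(W)$ for the set of ancestors of members of $W$, including $W$ itself. A set $A$ is *ancestral* if $\mathrm{An}_G(A)=A$. A *component* is a maximal set of mutual ancestors. An interior vertex of a path or walk is a *collider* if both incident edges have arrowheads at it.

**Definition 1 (m-separation).** Let $x\ne y$ and $Z\subseteq V\setminus\{x,y\}$. A path between $x$ and $y$ is *m-connecting given $Z$* if its colliders are in $\mathrm{An}_G(Z)$ and its non-colliders are outside $Z$. If there is no such path, $Z$ is a *separator* of $x$ and $y$, written $x\perp_G y\mid Z$. Two sets are separated by $Z$ if each member of one is separated by $Z$ from each member of the other.

This criterion is valid for linear models with feedback. (Under the alternative criterion of $\sigma$-separation, every mixed graph is equivalent to an SMCM, so the problem studied here does not arise; see Forré and Mooij, 2017.)

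Let $I(G)$ be the set of statements $(x,y\mid Z)$ with $x\perp_G y\mid Z$, where the pair $x,y$ is unordered. For a distribution $P$, let $I(P)$ be the set of such statements that hold as conditional independencies.

**Definition 2 (virtual adjacency).** Vertices $x$ and $y$ are *virtually adjacent* if they are joined by a path whose interior vertices are all colliders and all belong to $\mathrm{An}_G(x,y)$. Equivalently, $x$ and $y$ have no separator.

## 3 Weakenings of Faithfulness for acyclic models

A graph $G$ is *Markov* to $P$ if all its separations are independencies of $P$. It is *faithful* if, in addition, $I(G)=I(P)$. The Markov assumption is in force throughout.

Following Zhalama et al. (2019), an assumption is a **conservative weakening** of Faithfulness for a class of graphs if:

- **(a)** Faithfulness implies it, but not conversely.
- **(b)** Whenever some graph in the class is faithful to $P$, every Markov graph in the class that satisfies the assumption with $P$ is faithful to $P$.

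Their main theorem is that the following three assumptions are conservative weakenings for SMCMs.

**V-adjacency-faithfulness.** Virtually adjacent variables are dependent given every set of other variables.

**V-adjacency-minimality.** No Markov graph has fewer virtual adjacencies than $G$.

**NoI-minimality.** No Markov graph entails more independence statements than $G$.

NoI-minimality has property (b) for every class of graphs, simply because it counts all statements. The other two ignore which sets separate a separable pair, and this is where feedback causes trouble.

## 4 Weakening Faithfulness for models with feedback

Consider the standard example (Spirtes, 1995; Richardson, 1997). Let $H$ be $x\to a\rightleftarrows b\leftarrow y$. Let $G$ be the DAG in which $a\to b$ and both $x$ and $y$ are parents of both $a$ and $b$. Then

$$I(G)=\{(x,y\mid\emptyset)\},\qquad I(H)=\{(x,y\mid\emptyset),\ (x,y\mid \{a,b\})\}.$$

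If $H$ is faithful to $P$, then $G$ is V-adjacency-faithful and V-adjacency-minimal, but not faithful. The additional separator differs from the shared one by the set $\{a,b\}$, each member of which creates a connection by itself. We now describe such sets in terms of $G$ alone.

**Definition 3 (virtual loop).** A set $C$ is *tight* in $G$ if $|C|\ge2$ and the graph of virtual adjacencies on $C$ is connected and remains connected after deleting any one vertex.

Let $\{x,y\}$, $Z$ and $C$ be disjoint. Then $C$ is a *virtual loop for $x,y$ given $Z$* if the following hold in $G$.

- **(L1)** $C$ is tight.
- **(L2)** For each $c\in C$, the set $Z\cup\{c\}$ does not separate $x$ and $y$.
- **(L3)** For each $c\in C$, the set $Z\cup\{c,y\}$ does not separate $x$ from $C\setminus\{c\}$, and $Z\cup\{c,x\}$ does not separate $y$ from $C\setminus\{c\}$.

**Definition 4 (loop statement).** Suppose $C$ is a virtual loop for $x,y$ given $Z$, and exactly one of $Z$ and $Z\cup C$ separates $x$ and $y$ in $G$. If $Z'$ is the other set, then $(x,y\mid Z')$ is a *loop statement* of $G$.

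For given $x,y,Z,C$, these conditions can be checked in polynomial time. We propose two assumptions.

**V-loop-faithfulness assumption.** V-adjacency-faithfulness holds, and no loop statement of $G$ belongs to $I(P)$.

**V-loop-minimality assumption.** $G$ is V-adjacency-minimal among mixed graphs. Among the V-adjacency-minimal Markov graphs, it has the fewest loop statements that belong to $I(P)$.

The first assumption excludes the graph $G$ above. It tolerates a failure of transitivity in $x\to a\to y$, since a virtual loop has at least two members. It also tolerates cancellation in the graph consisting of $x\to a\to y$ and $x\to b\to y$, since $\{a,b\}$ is not tight there. The second assumption is satisfied by some graph for every $P$.

**Theorem 1.** *V-loop-faithfulness and V-loop-minimality are conservative weakenings of Faithfulness for the class of all mixed graphs. Both are strictly weaker than Faithfulness even for linear Gaussian models with feedback.*

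*Moreover, for every $P$, if $G$ is Markov and V-loop-faithful, then no Markov mixed graph $H$ satisfies $I(G)\subsetneq I(H)$.*

The last assertion says that V-loop-faithfulness implies Pearl's minimality condition, whether or not a faithful graph exists.

The method also improves the original theorem within its own setting. Call $W\subseteq V$ *closed* in $G$ if any two members of $W$ that have a separator have one inside $W$. An ordering $v_1,\dots,v_n$ of $V$ is *closed* if all its initial segments are closed. Read backwards, these are the removable orders of Mokhtarian et al. (2023).

**Ordered V-adjacency-faithfulness assumption.** For every closed ordering of $G$ and all $i<j$ with $v_i,v_j$ virtually adjacent, $v_i$ and $v_j$ are dependent given $\{v_1,\dots,v_{j-1}\}\setminus\{v_i\}$.

**Theorem 2.** *Ordered V-adjacency-faithfulness is a conservative weakening of Faithfulness for SMCMs. It is strictly weaker than V-adjacency-faithfulness, even for linear Gaussian models.*

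For DAGs, property (b) in Theorem 2 follows from Chickering's (2002) proof of Meek's conjecture. Our argument needs no analogue of that result.

## 5 Limits on simpler assumptions

A *list assumption* assigns to each graph $G$ a set $D(G)$ of statements outside $I(G)$, and requires that none of them belong to $I(P)$. Faithfulness and all its variants above have this form. A *score assumption* assigns a real number to each graph, independently of $P$, and requires $G$ to have the least score among Markov graphs.

**Theorem 3.** *Consider conservative weakenings for the class of all mixed graphs.*

1. *Suppose $I(G)$ consists of a single statement $(x,y\mid S)$. The loop statements of $G$ are exactly the $(x,y\mid Z')$ for which one of $S,Z'$ contains the other and their sizes differ by at least two. Every conservative list assumption includes all of them in $D(G)$.*
2. *On $3m+2$ vertices there are $2^m$ mixed graphs with the same virtual adjacencies whose independence models form a strictly increasing chain. The score of any conservative score assumption takes $2^m$ distinct values on these graphs.*

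Every set $S$ occurs in part 1: order the vertices as $S$, then $x,y$, then the rest, and take the complete DAG without the edge between $x$ and $y$. So loops of every size are needed, and both adding and deleting them are needed. Part 2 shows that V-adjacency-minimality cannot be repaired by also counting triples, or tuples of any fixed length.

## 6 Conclusion

V-adjacency-faithfulness becomes conservative for models with feedback and confounding once loop statements are excluded, and V-adjacency-minimality has a parallel repair. Since the Markov assumption holds, the added requirement can fail only when one pair of variables is independent given two nested sets that differ in at least two variables. In a solver-based search it therefore adds conditional constraints only for such pairs of test results.

Our results are theoretical. Whether the gains in solving time reported by Zhalama et al. (2019) persist under these constraints remains to be tested.

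---

# Appendices

Appendix A collects known facts, Appendix B develops three lemmas, and Appendix C proves the theorems.

## A Augmented graphs and projections

Let $A$ be ancestral in a mixed graph $K$. The *augmented graph* $K^A$ is the undirected graph on $A$ with an edge $xy$ whenever $x$ and $y$ are joined within $A$ by a *collider path*, that is, a path whose interior vertices are all colliders. A single edge is a collider path. Allowing collider walks gives the same graph, since repeated vertices can be cut out. If $B\subseteq A$ is also ancestral, then $K^B$ is a subgraph of $K^A$.

We use the following known facts, all valid with directed cycles.

- **(F1)** $Z$ fails to separate $x$ and $y$ if and only if some walk between them is *open given $Z$*: every collider occurrence is in $Z$ and every non-collider occurrence is outside $Z$ (Koster, 2002).
- **(F2)** $x\perp_K y\mid Z$ if and only if $Z$ meets every path between $x$ and $y$ in $K^A$, where $A=\mathrm{An}_K(Z\cup\{x,y\})$ (Spirtes, 1995; Richardson, 2003; Forré and Mooij, 2017).
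- **(F3)** For $W\subseteq V$, the latent projection $K[W]$ is a mixed graph on $W$ with the same separations and ancestor relations within $W$ as $K$ (Forré and Mooij, 2017).
- **(F4)** Separation is a semi-graphoid: for disjoint sets, $X\perp Y\cup W\mid Z$ if and only if both $X\perp W\mid Z$ and $X\perp Y\mid Z\cup W$ (Sadeghi and Lauritzen, 2014).
- **(F5)** A uniquely solvable linear Gaussian structural equation model is Markov to its graph, and every mixed graph is faithful to some such model (Spirtes et al., 1998; Koster, 1999).

**Proposition 1.** *Let $A$ be ancestral in $K$ and let $x,y\in A$. For separators of $x$ and $y$:*

- *(a) A set $Z\subseteq A\setminus\{x,y\}$ that meets every path between them in $K^A$ is a separator. Also, $A\setminus\{x,y\}$ is a separator if and only if $xy\notin K^A$.*
- *(b) If $Z$ is a separator, so is $Z\cap A$.*
- *(c) If $Z$ is a separator, so is each $Z'$ with $Z\subseteq Z'\subseteq \mathrm{An}_K(Z\cup\{x,y\})\setminus\{x,y\}$.*
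- *(d) There is no separator if and only if $xy\in K^{\mathrm{An}_K(x,y)}$, that is, if and only if $x,y$ are virtually adjacent. In that case $xy\in K^A$.*

*Proof.* Parts (a), (c) and (d) follow from (F2) and the monotonicity of augmented graphs. For (b), let $B=\mathrm{An}_K((Z\cap A)\cup\{x,y\})\subseteq A$. A path in $K^B$ that avoids $Z\cap A$ also avoids $Z$, and it lies in the augmented graph on $\mathrm{An}_K(Z\cup\{x,y\})$. Now apply (F2). ∎

In particular, if $I(G)\subseteq I(H)$, then $H^V\subseteq G^V$, every virtual adjacency of $H$ is one of $G$, and every set tight in $H$ is tight in $G$.

## B Separators and virtual loops

A component $C$ inside an ancestral set $A$ is *terminal in $A$* if it has no child in $A\setminus C$. Then $A\setminus C$ is ancestral. Every vertex of $A$ is an ancestor of a terminal component of $A$. Hence every proper ancestral subset of $A$ is disjoint from some terminal component. When $A=V$ we speak of a terminal component of the graph.

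**Lemma 1.** *Let $C$ be terminal in an ancestral set $A$ of $K$.*

- *(a) If $C=\{c\}$, any two neighbors of $c$ in $K^A$ are neighbors of each other.*
- *(b) If $|C|\ge2$, then $C$ is tight in $K$. Every vertex of $A\setminus C$ with a $K^A$-neighbor in $C$ has at least two such neighbors.*

*Proof.* (a) Every edge at $c$ within $A$ has an arrowhead at $c$. So two collider paths ending at $c$ combine into a collider walk.

(b) The edges of $K$ connect $C$. Fix $c\in C$. Every vertex of $C\setminus\{c\}$ has a directed path within $C\setminus\{c\}$ to a parent of $c$. Two parents $u,u'\in C$ of $c$ are virtually adjacent through $u\to c\leftarrow u'$, because $c$ is an ancestor of both. Thus $C$ is tight.

Now take a collider path in $A$ from $x\notin C$ to a vertex of $C$. If it ends with a tail, the preceding vertex is a child of a vertex of $C$. That vertex lies in $C$, so it is an interior collider, and we stop the path there. In either case we have a collider path from $x$ ending with an arrowhead at some $b\in C$. Appending the edge from a parent $b'\in C$ of $b$ shows that both $b$ and $b'$ are neighbors of $x$. ∎

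Fix $x,y$ and a graph $H$. Link two separators of $x,y$ in $H$ if one is obtained from the other by adding one vertex. We call the connected classes of separators *clusters*. In the example of Section 4 there are two clusters.

The next lemma uses the standard property of weak, or singleton, transitivity. Its role in faithfulness was developed by Sadeghi (2017).

**Lemma 2.** *Suppose that, for every pair of vertices, every cluster in $H$ contains a set that separates that pair in $G$. Then $I(H)\subseteq I(G)$.*

*Proof.* Weak transitivity says that if $Z_0$ and $Z_0\cup\{v\}$ both separate $x,y$, where $v\notin Z_0$, then $x\perp v\mid Z_0$ or $y\perp v\mid Z_0$. To verify it, suppose both conclusions fail. Join walks from $x$ to $v$ and from $v$ to $y$ that are open given $Z_0$ and visit $v$ only once each. The result is open given $Z_0\cup\{v\}$ if $v$ is a collider, and given $Z_0$ otherwise.

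Suppose $I(H)\not\subseteq I(G)$. Consider all $(x,y,Z,\omega)$ such that $x\perp_H y\mid Z$ and $\omega$ is a walk in $G$ between $x$ and $y$ that is open given $Z$. Choose one with $\omega$ as short as possible.

Let $Z'$ be an $H$-separator of $x,y$ that differs from $Z$ in one vertex $v$, and put $Z_0=Z\cap Z'$. Suppose $v$ occurs on $\omega$. The segment from $x$ to its first occurrence and the segment from its last occurrence to $y$ are both shorter than $\omega$, and both are open given $Z_0$. By weak transitivity, $Z_0$ separates the endpoints of one of them in $H$. This contradicts minimality.

So $v$ is not on $\omega$, and $\omega$ is open given $Z'$. Thus $(x,y,Z',\omega)$ is another minimal choice. Repeating the argument, $\omega$ is open given every set in the cluster of $Z$, contrary to the hypothesis. ∎

**Lemma 3.** *Let $I(G)\subseteq I(K)$.*

- *(a) Suppose $C$ is tight in $G$, lies within one component of $K$, and is disjoint from $\mathrm{An}_K(Z\cup\{x,y\})$. Suppose that, in $K$, the set $Z$ separates $x,y$ but $Z\cup C'$ does not, for some $C'\subseteq C$. Then $C$ is a virtual loop of $G$ for $x,y$ given $Z$.*
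- *(b) Suppose $C$ is a terminal component of $K$, $x,y\notin C$, $xy\notin K^V$, and both $x$ and $y$ have $K^V$-neighbors in $C$. Put $Z=V\setminus(C\cup\{x,y\})$. Then $Z$ and $Z\cup C$ both separate $x,y$ in $K$, and $C$ is a virtual loop of $G$ for $x,y$ given $Z$.*

*Proof.* (a) Put $W=Z\cup C\cup\{x,y\}$ and $U=(K[W])^W$. By (F3), $C$ is a terminal component of $K[W]$. Since $Z\cup C'$ is not a separator, $U$ has a path from $x$ to $y$ with interior in $C$.

If this path is the edge $xy$, the underlying collider path must visit $C$, since $Z$ is a separator. In either case, both $x$ and $y$ have $U$-neighbors in $C$.

Fix $c\in C$. By Lemma 1(b), both $x$ and $y$ have neighbors in $C\setminus\{c\}$, and this set is connected in $U$. The ancestors of $Z\cup\{x,y,c\}$ in $K[W]$ are all of $W$. So (F2) gives (L2) and (L3) in $K$. They hold in $G$ because $I(G)\subseteq I(K)$.

(b) The two separations follow from Proposition 1(a,b). By Lemma 1(a), $|C|\ge2$. By Lemma 1(b), $C$ is tight, and for any $c\in C$ there is a path from $x$ to $y$ in $K^V$ with interior in $C\setminus\{c\}$. By (F2), $Z\cup\{c\}$ is not a separator in $K$. Now apply (a). ∎

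## C Proofs of the theorems

Say that $G$ and $H$ *agree on $W$* if they entail the same statements among those involving only vertices of $W$.

**Lemma 4.** *Let $G$ and $H$ be mixed graphs on $V$ with the same virtual adjacencies and with $I(G)\subseteq I(H)$. If no loop statement of $G$ belongs to $I(H)$, then $I(G)=I(H)$.*

*Proof.* We use induction on $|V|$. The case $|V|\le1$ is trivial.

Let $W\subsetneq V$ be closed in $G$. Then $W$ is also closed in $H$, and the virtual adjacencies of both projections are those of $G$ within $W$. Every loop statement of $G[W]$ is therefore a loop statement of $G$, and the induction hypothesis applies. Ancestral sets are closed by Proposition 1(b). We obtain:

**(A)** *The graphs agree on every proper subset of $V$ that is closed in $G$, and in particular on every proper $G$-ancestral subset.*

Put $M=G^V$ and $N=H^V$, so $N\subseteq M$. Call a pair $x,y$ *spanning* if $\mathrm{An}_G(x,y)=V$. We need three further observations.

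**(B)** *A spanning pair that is an edge of $M$ is virtually adjacent. It is therefore an edge of $H^A$ for every $H$-ancestral set $A$ containing it.*

This is Proposition 1(d).

**(C)** *A non-spanning pair $x,y$ that is not virtually adjacent in $G$ has a separator common to both graphs inside $\mathrm{An}_G(x,y)\cap\mathrm{An}_H(x,y)$.*

Indeed, $\mathrm{An}_G(x,y)\setminus\{x,y\}$ separates in $G$, hence in $H$. Its intersection with $\mathrm{An}_H(x,y)$ separates in $H$ by Proposition 1(b), and then in $G$ by (A).

**(D)** *Let $C$ be a virtual loop of $G$ for $x,y$ given $Z$. If $Z$ and $Z\cup C$ both separate $x,y$ in $H$, then both or neither do so in $G$.*

This restates the hypothesis on loop statements.

The plan is to show that deleting a terminal component of $H$ leaves a set closed in $G$ (Steps 1 and 2), and then to apply Lemma 2 (Step 3).

**Step 1.** *Let $T$ be a terminal component of $G$ with $|T|\ge2$. If $p,q\notin T$, $\mathrm{An}_G(T\cup\{p\})=V$ and $pq\in M$, then $pq\in N$.*

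Call $(p,q,T,A)$ a *defect* if:

- $T$ is a terminal component of $G$, of any size, with $p,q\notin T$ and $\mathrm{An}_G(T\cup\{p\})=V$;
- $A$ is an $H$-ancestral set containing $p$ and $q$;
- $pq\in M$ but $pq\notin H^A$.

A *bridge* of the defect is a path from $p$ to $q$ in $H^A$ with interior in $T$. Its interior is necessarily nonempty. Every defect has the following properties.

(i) *No set meeting $T$ separates $p,q$ in $G$. A set disjoint from $T$ separates them in $G$ if and only if it does so in $H$.* The first assertion follows from (F2) and $pq\in M$. The second is (A) for $V\setminus T$.

(ii) *If there is a bridge, then $A\neq\mathrm{An}_H(p,q)$.* The pair $p,q$ is not virtually adjacent, and $\mathrm{An}_G(p,q)$ misses $T$. By (C), it has an $H$-separator inside $\mathrm{An}_H(p,q)\setminus T$. If $A=\mathrm{An}_H(p,q)$, a bridge would contradict (F2).

(iii) *If there is no bridge, then $T\cap A$ contains no tight set.* Suppose $C\subseteq T\cap A$ is tight, and put $Z=A\setminus(T\cup\{p,q\})$. Both $Z$ and $Z\cup C$ separate $p,q$ in $H$, by Proposition 1(a). By (i), only $Z$ does so in $G$. Lemma 3(a) with $K=G$ shows that $C$ is a virtual loop, contradicting (D).

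Suppose Step 1 fails. Then some $(p,q,T,V)$ is a defect with $|T|\ge 2$. The set $T$ is tight by Lemma 1(b), so this defect has a bridge by (iii).

Among *all* defects with a bridge, choose one with $|A|$ least, and call it $(p,q,T,A)$. Call a terminal component of $A$ in $H$ a *peak* if it contains neither $p$ nor $q$. Peaks exist by (ii). For every peak $C$, the tuple $(p,q,T,A\setminus C)$ is a defect, and by minimality it has no bridge.

**Claim.** *Every bridge of $(p,q,T,A)$ meets every peak.*

Suppose a bridge $\beta$ misses a peak $C$, and put $A'=A\setminus C$. Then some edge $ts$ of $\beta$, with $t\in T$, is absent from $H^{A'}$. This edge is in $M$, so by (B) the pair $t,s$ is not spanning.

Hence $G$ has a terminal component $T'\neq T$ disjoint from $\mathrm{An}_G(t,s)$. Since $\mathrm{An}_G(T\cup\{p\})=V$, we have $p\in T'$. It follows that $\mathrm{An}_G(T'\cup\{t\})=V$, so $(t,s,T',A')$ is a defect. By minimality it has no bridge. Thus (iii) shows that neither $T\cap A'$ nor $T'\cap A'$ contains a virtually adjacent pair.

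Suppose $T\cap A'$ has more than one member. Take a shortest directed path in $G$ between two distinct members, say from $u$ to $u'$. It lies in $T$, so its interior avoids $A'$. The pair $u,u'$ is not virtually adjacent, and it is not spanning because its ancestors miss $T'$. By (C), it has a $G$-separator inside $\mathrm{An}_H(u,u')\subseteq A'$. That set does not block the directed path, a contradiction.

Therefore $T\cap A'=\{t\}$. The same argument with $T$ and $T'$ exchanged gives $T'\cap A'=\{p\}$. So $\beta$ is the path $p,t,q$, and $s=q$ because $s\notin T'$.

Now neither $p$ nor $t$ is a neighbor of $q$ in $H^{A'}$. With $Z=A'\setminus\{p,q,t\}$, Proposition 1(a) gives

$$q\perp_H p\mid Z,\qquad q\perp_H t\mid Z .$$

The first statement involves no vertex of $T$, and the second involves no vertex of $T'$. By (A), both hold in $G$, so $q\perp_G\{p,t\}\mid Z$. By (F4), $q\perp_G p\mid Z\cup\{t\}$. This contradicts (i) and proves the Claim.

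Choose a peak $C$, taking one contained in $T$ if there is one. By the Claim, $C$ meets $T$. Also $|C|\ge2$, since otherwise Lemma 1(a) would give a chord of a shortest bridge. So $C$ is tight. Put

$$Z=A\setminus(C\cup T\cup\{p,q\}).$$

Since $(p,q,T,A\setminus C)$ has no bridge, $Z$ separates $p,q$ in $H$. A path from $p$ to $q$ in $H^A$ avoiding $Z\cup C$ would be a bridge missing $C$, so $Z\cup C$ also separates them in $H$. By (i), $Z$ separates them in $G$ and $Z\cup C$ does not. To contradict (D), it remains to show that $C$ is a virtual loop for $p,q$ given $Z$.

If $C\subseteq T$, this is Lemma 3(a) with $K=G$.

Otherwise no peak is contained in $T$, so every other peak meets $Z$. Fix $c\in C$. Then $\mathrm{An}_H(Z\cup\{p,q,c\})=A$. On a bridge, take the vertex just before its first visit to $C$ and the vertex just after its last visit. By Lemma 1(b), these two vertices are joined in $H^A$ through $C\setminus\{c\}$. So $p$ and $q$ are joined in $H^A$ by a path avoiding $Z\cup\{c\}$, and this set is not an $H$-separator. Since $\mathrm{An}_H(Z\cup\{p,q\})\subseteq A\setminus C$, Lemma 3(a) applies with $K=H$. This completes Step 1.

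**Step 2.** *If $C$ is a terminal component of $H$, then $V\setminus C$ is closed in $G$.*

Let $x,y\notin C$ not be virtually adjacent. If the pair is not spanning, (C) gives a $G$-separator inside $V\setminus C$.

Suppose it is spanning, and put $Z=V\setminus(C\cup\{x,y\})$. By (B), $xy\notin M$, so $x\perp_G y\mid Z\cup C$. We show that $x\perp_G y\mid Z$.

If both $x$ and $y$ have $N$-neighbors in $C$, this follows from Lemma 3(b) and (D). So assume, by symmetry, that $x$ has none. If $x$ has no $M$-neighbor in $C$ either, then $Z$ contains all its $M$-neighbors and we are done.

Otherwise $xc\in M\setminus N$ for some $c\in C$. By (B), the pair $x,c$ is not spanning, so some terminal component $T$ of $G$ misses $\mathrm{An}_G(x,c)$. As $x,y$ is spanning, $y\in T$. Step 1, with $p=x$ and $q=c$, forces $T=\{y\}$.

All $N$-neighbors of $x$ lie in $Z$, so $x\perp_H C\mid Z$. This involves only the proper $G$-ancestral set $V\setminus\{y\}$, so it holds in $G$ by (A). Together with $x\perp_G y\mid Z\cup C$, it gives $x\perp_G y\mid Z$ by (F4).

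**Step 3.** *Every cluster in $H$ contains a $G$-separator.*

By Step 2 and (A), the graphs agree on every proper $H$-ancestral set. Let $x\perp_H y\mid S$. If $\mathrm{An}_H(S\cup\{x,y\})\ne V$, then $S$ itself separates in $G$. Otherwise Proposition 1(c) shows that the cluster of $S$ contains $V\setminus\{x,y\}$, so $xy\notin N$. There are two cases.

If $\mathrm{An}_H(x,y)=V$, then Proposition 1(c) puts all $H$-separators of $x,y$ in this cluster. The pair is not virtually adjacent, so it has a $G$-separator, which is one of them.

If $\mathrm{An}_H(x,y)\ne V$, take a terminal component $C$ of $H$ missing $x$ and $y$, and put $Z=V\setminus(C\cup\{x,y\})$. This set separates in $H$ by Proposition 1(b), hence in $G$ by agreement on $V\setminus C$.

- If both $x$ and $y$ have $N$-neighbors in $C$, then Lemma 3(b) and (D) show that $Z\cup C=V\setminus\{x,y\}$ separates in $G$.
- If one of them has none, then every set between $Z$ and $Z\cup C$ separates in $H$ by Proposition 1(a). So $Z$ belongs to the cluster.

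This proves Step 3. Lemma 2 now gives $I(H)\subseteq I(G)$. ∎

### Proof of Theorem 1

Faithfulness implies V-loop-faithfulness, since the latter forbids only statements outside $I(G)$.

Let $G$ be Markov and V-loop-faithful. Its virtually adjacent pairs are dependent given every set, so they are virtually adjacent in every Markov graph. Also, none of its loop statements is in $I(P)$. Thus $G$ is V-loop-minimal.

If $H$ is Markov and $I(G)\subseteq I(H)$, it follows that $G$ and $H$ have the same virtual adjacencies. No loop statement of $G$ lies in $I(H)\subseteq I(P)$. Lemma 4 gives $I(G)=I(H)$, which is the last assertion of the theorem.

For property (b), let $H$ be faithful to $P$. Every Markov graph $G$ has $I(G)\subseteq I(P)=I(H)$. If $G$ is V-loop-faithful, we have just shown that equality holds. Suppose instead that $G$ is V-loop-minimal. Its virtual adjacencies include those of $H$, so by minimality they coincide. Since $H$ has no loop statement in $I(P)$, neither does $G$. Lemma 4 again gives $I(G)=I(P)$.

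For strictness, take independent standard normal errors and the directed four-cycle

$$v_1=-v_4+\varepsilon_1,\quad v_2=v_1+\varepsilon_2,\quad v_3=v_2+\varepsilon_3,\quad v_4=v_3+\varepsilon_4 .$$

The precision matrix is $2\,\mathrm{Id}-R$, where $R$ is symmetric with $R_{12}=R_{23}=R_{34}=1$, $R_{14}=-1$, and all other entries on or above the diagonal zero. Since $R^2=2\,\mathrm{Id}$, the covariance matrix is $\mathrm{Id}+R/2$. So $v_1$ and $v_3$ are independent, and Faithfulness fails.

The virtual adjacencies are the four edges. The endpoints of an edge have partial covariance $\pm\frac12$ given at most one other variable, and their precision entry is nonzero. So V-adjacency-faithfulness holds. For either non-adjacent pair, the two remaining vertices do not form a tight set, so there are no loop statements. Both new assumptions therefore hold. ∎

### Proof of Theorem 2

Call the statements forbidden by the assumption *order statements*. Property (b) follows from this assertion:

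> If $G,H$ are SMCMs, $I(G)\subseteq I(H)$, and no order statement of $G$ is in $I(H)$, then $I(G)=I(H)$.

We use induction on $|V|$, with $M$, $N$ and "spanning" as in Lemma 4. Call $v$ *removable* if $V\setminus\{v\}$ is closed in $G$. For such $v$, appending $v$ to a closed ordering of $G[V\setminus\{v\}]$ gives a closed ordering of $G$. This has two consequences.

- By induction, the graphs agree on $V\setminus\{v\}$.
- Every virtual adjacency of $G$ at $v$ is an edge of $N$. Indeed, a topological ordering of the projection is closed, so some closed ordering of $G$ ends in $v$.

Every sink (childless vertex) of $G$ is removable. So the graphs agree on all proper $G$-ancestral sets, and observation (C) holds with the same proof.

Next, every sink $c$ of $H$ is removable. Let $x,y\neq c$ not be virtually adjacent in $G$. By (C), we may assume that the pair is spanning, so $xy\notin M$. By Lemma 1(a), we may assume $xc\notin N$. Put $Z=V\setminus\{x,y,c\}$.

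If $xc\notin M$, then $Z$ separates $x,y$ in $G$. Suppose $xc\in M$. If $y$ were not a sink of $G$, then $x$ would be its only sink. The edge $xc$ would then be a virtual adjacency at a removable vertex, contrary to $xc\notin N$. So $y$ is a sink of $G$, and $x\perp_H c\mid Z$ transfers to $G$ by agreement on $V\setminus\{y\}$. With $x\perp_G y\mid Z\cup\{c\}$, (F4) gives $x\perp_G y\mid Z$.

The graphs therefore agree on all proper $H$-ancestral sets. Step 3 of Lemma 4 now applies with two changes. When $\mathrm{An}_H(x,y)=V$, one of $x,y$ is a sink of $H$ and hence removable, so $xy\notin N$ implies that the pair has a $G$-separator. In the other case, $C$ is a singleton, so Lemma 1(a) excludes the alternative that used (D). Lemma 2 proves the assertion.

V-adjacency-faithfulness clearly implies its ordered version. For strictness, take independent standard normal errors and

$$v_1=\varepsilon_1,\quad v_2=v_1+\varepsilon_2,\quad v_3=v_2+\varepsilon_3,\quad v_4=v_3-v_1+\varepsilon_4 .$$

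The adjacent variables $v_1,v_4$ are independent, so V-adjacency-faithfulness fails.

The only separator of $v_1,v_3$ is $\{v_2\}$, and the only separator of $v_2,v_4$ is $\{v_1,v_3\}$. So every closed ordering ends in $v_4$. The required dependencies involving $v_4$ hold because its regression coefficients on $v_1$ and $v_3$, given all three predecessors, are nonzero. The others hold because the marginal distribution of $v_1,v_2,v_3$ is faithful to the chain. ∎

### Proof of Theorem 3

Suppose all pairs other than $x,y$ are virtually adjacent in a graph $K$. Then (F2) gives

$$x\perp_K y\mid Z\iff A=Z\cup\{x,y\}\text{ is ancestral and }xy\notin K^A. \tag{$*$}$$

Indeed, any ancestor of $A$ outside $A$ would be a common neighbor of $x$ and $y$ in the relevant augmented graph.

**Part 1.** All pairs other than $x,y$ are virtually adjacent in $G$. So (L1) and (L3) hold whenever $|C|\ge2$. If $S$ is one of $Z,Z\cup C$, then (L2) also holds, since $Z\cup\{c\}\ne S$. This identifies the loop statements.

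Fix one of them, $(x,y\mid Z')$, and write $\{S,Z'\}=\{Z,Z\cup C\}$. Order the vertices as $Z$, then $x,y$, then $C$, then the rest. Construct $H$ from the complete DAG in this order as follows.

- Delete the edge between $x$ and $y$.
- Choose distinct $a,b\in C$. Of the edges from $\{x,y\}$ to $C$, keep only $x\to a$ and $y\to b$.
- Within $C$, include all directed edges in both directions.

All pairs other than $x,y$ are virtually adjacent, using $x\to a\leftarrow u$ and $y\to b\leftarrow u$ for the deleted edges. The ancestral sets containing $x,y$ are $Z\cup\{x,y\}$, its union with $C$, and sets containing a common child of $x$ and $y$. The first two contain no collider path from $x$ to $y$. By $(*)$,

$$I(H)=\{(x,y\mid S),\ (x,y\mid Z')\}.$$

By (F5), choose $P$ to which $H$ is faithful. Then $G$ is Markov and unfaithful, so a conservative list assumption must reject it. This requires $(x,y\mid Z')\in D(G)$.

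**Part 2.** Take vertices $x,y$ and blocks $C_i=\{a_i,b_i,s_i\}$ for $1\le i\le m$. Include all directed edges within each block, the edges $x\to a_i$ and $y\to b_i$, and $a_i\leftrightarrow a_j$ for $i\ne j$.

For $\tau\in\{0,1\}^m$, obtain $G_\tau$ by adding the following edges for each $i$.

- Add $s_j\leftrightarrow s_i$, where $j$ is the largest index below $i$ with $\tau_j=1$. If there is no such index, add $x\leftrightarrow s_i$.
- If $\tau_i=0$, add $s_i\leftrightarrow y$.

All pairs other than $x,y$ are virtually adjacent. For $u\in C_i$ and $u'\in C_j$, this is witnessed by single edges or by subpaths of $x\to a_i\leftarrow u$, $y\to b_i\leftarrow u$ and $u\to a_i\leftrightarrow a_j\leftarrow u'$.

The ancestral sets containing $x,y$ are the sets $\{x,y\}\cup Z_\zeta$, where $\zeta\in\{0,1\}^m$ and $Z_\zeta=\bigcup_{\zeta_i=1}C_i$.

Consecutive interior vertices of a collider path are joined by bi-directed edges. No $a_i$ is adjacent to $y$, and no $b_i$ is adjacent to $x$. So the interior of a collider path from $x$ to $y$ consists of vertices $s_i$. The edges in the first item form a tree rooted at $x$, and its path to $s_i$ passes through exactly the $s_j$ with $j<i$ and $\tau_j=1$.

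Consequently, $\{x,y\}\cup Z_\zeta$ contains a collider path from $x$ to $y$ if and only if, for some $i$,

$$\tau_i=0,\qquad \zeta_i=1,\qquad \zeta_j\ge\tau_j\ \text{ for all }j<i .$$

This holds exactly when $\zeta>\tau$ in lexicographic order. By $(*)$,

$$I(G_\tau)=\{(x,y\mid Z_\zeta):\zeta\le\tau\}.$$

These $2^m$ models form a strictly increasing chain, and in each of them $x,y$ is the only separable pair.

Finally, let $\tau<\tau'$, and choose $P$ to which $G_{\tau'}$ is faithful. A conservative score assumption accepts $G_{\tau'}$ and rejects the Markov graph $G_\tau$. Hence $G_\tau$ has a strictly larger score. ∎

## References

- Bernstein, D., Saeed, B., Squires, C., and Uhler, C. (2020). Ordering-based causal structure learning in the presence of latent variables. *AISTATS*.
- Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3.
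- Claassen, T., and Mooij, J. M. (2023). Establishing Markov equivalence in cyclic directed graphs. arXiv:2309.03092.
- Forré, P., and Mooij, J. M. (2017). Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.
- Koster, J. T. A. (1999). On the validity of the Markov interpretation of path diagrams of Gaussian structural equations systems with correlated errors. *Scandinavian Journal of Statistics*, 26.
- Koster, J. T. A. (2002). Marginalizing and conditioning in graphical models. *Bernoulli*, 8.
- Meek, C., and Sadeghi, K. (2026). Characterizing and identifying separable graphical models. arXiv:2607.01057.
- Mokhtarian, E., Khorasani, M., Etesami, J., and Kiyavash, N. (2023). Novel ordering-based approaches for causal structure learning in the presence of unobserved variables. *AAAI*. arXiv:2208.06935.
- Park, G., and Raskutti, G. (2016). Identifiability assumptions and algorithm for directed graphical models with feedback. arXiv:1602.04418.
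- Ramsey, J., Spirtes, P., and Zhang, J. (2006). Adjacency-faithfulness and conservative causal inference. *UAI*.
- Richardson, T. (1997). A characterization of Markov equivalence for directed cyclic graphs. *International Journal of Approximate Reasoning*, 17.
- Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30.
- Sadeghi, K. (2017). Faithfulness of probability distributions and graphs. *Journal of Machine Learning Research*, 18.
- Sadeghi, K., and Lauritzen, S. (2014). Markov properties for mixed graphs. *Bernoulli*, 20.
- Sadeghi, K., and Soo, T. (2022). Conditions and assumptions for constraint-based causal structure learning. *Journal of Machine Learning Research*, 23.
- Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. *UAI*.
- Spirtes, P., Richardson, T., Meek, C., Scheines, R., and Glymour, C. (1998). Using path diagrams as a structural equation modeling tool. *Sociological Methods & Research*, 27.
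- Zhalama, Zhang, J., Eberhardt, F., and Mayer, W. (2017). SAT-based causal discovery under weaker assumptions. *UAI*.
- Zhalama, Zhang, J., Eberhardt, F., Mayer, W., and Li, M. J. (2019). ASP-based discovery of semi-Markovian causal models under weaker assumptions. *IJCAI*. arXiv:1906.02385.
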